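# Quantization in Toscani–Fourier Distance: Optimal Rates, Bragg Peaks, and the Cost of Equal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability measure is often replaced by $n$ equally weighted points chosen to minimize a discrepancy. For the energy distance, the order of the best error is known. We pose the problem for the Toscani–Fourier distance $\mathrm T_{s,p}$ on $\mathbb R^d$, for all $1\le p<\infty$ and $\sigma=s-d/p\in(0,1)$. For a smooth positive density on a cube, the best error is $n^{-\beta+o(1)}$ with $\beta=\sigma/d+\max\{1/2,1/p\}$. We determine exactly when it has order $n^{-\beta}$. This fails when $p=1$, and it fails when $d=1$, $p<2$, $s\ge1$ and the density is not constant. It holds in every other case. Configurations with error $O(n^{-\beta})$ must have Bragg peaks if $p<2$ and cannot have them if $p>2$. The main tool is a rounding theorem that turns a weighted lattice into an equally weighted point set while keeping its spectrum concentrated. For a Gaussian target, the exponent is $\min\{\beta,1\}$.

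## 1 Introduction

Numerical integration, data compression and particle methods all replace a distribution by finitely many points of equal weight. Minimizing the energy distance over such point sets gives the support points of Mak and Joseph (2018). Fornasier and Hütter (2016) proved consistency of this procedure. Colasanto et al. (2026) recently found its sharp rate for Ahlfors regular targets with compact connected support. Their upper bound comes from stratified sampling, which draws one random point from each of $n$ cells of equal mass. Brandolini et al. (2019) analyze the same construction for potential and Besov spaces.

Up to normalization, the energy distance is the case $p=2$ of the Toscani–Fourier distance $\mathrm T_{s,p}$, which measures a difference of characteristic functions in a weighted $L^p$ norm. These metrics go back to Gabetta et al. (1995), Baringhaus and Grübel (1997), and Auricchio et al. (2020). Mohammadi (2026) develops their metric and duality theory in the window $d/p<s<1+d/p$. We ask how accurately $n$ points can represent a density in $\mathrm T_{s,p}$, and what accurate configurations look like. To our knowledge, this has not been studied for $p\ne2$.

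A new difficulty appears below $p=2$. Every $n$-point measure carries a fixed amount of $L^2$ Fourier error at frequencies $O(n^{1/d})$. An $L^p$ norm with $p>2$ favors spreading this error evenly, as random points do. A norm with $p<2$ favors concentrating it in a few tall peaks. Lattice rules (Sloan and Joe, 1994) concentrate it, but a lattice has constant density, and bending the lattice to follow the target smears the peaks. We therefore need point sets that have a varying density and still diffract like a crystal. Table 1 gives the outcome.

| Parameters | Best error with $n$ equal weights |
|---|---|
| $p\ge2$ | $\asymp n^{-\sigma/d-1/2}$ |
| $1<p<2$, and $d\ge2$ or $s<1$ | $\asymp n^{-s/d}$ |
| $1<p<2$, $d=1$, $s\ge1$ | $n^{-s+o(1)}$, and $\gtrsim n^{-s}(\log n)^{(2-p)/(4p)}$ |
| $p=1$ | $n^{-s/d+o(1)}$, and not $O(n^{-s/d})$ along any subsequence |

*Table 1: Rates for a smooth, positive, nonconstant density on a cube. Here $\sigma=s-d/p$.*

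### 1.1 Contributions and Scope

*(i) Equal-weight configurations for $p<2$.* We prove a rounding theorem for weights on a lattice (Theorem 9). It yields point sets that beat stratified sampling by the factor $n^{1/p-1/2}$, with no logarithmic loss when $p>1$ and $d\ge2$ (Theorem 13).

*(ii) Two obstructions.* Wherever our constructions lose an unbounded factor, we show that some unbounded loss is unavoidable (Theorems 15 and 16). This completes the classification in Theorem 2.

*(iii) A transition at $p=2$.* Configurations of error $O(n^{-\beta})$ have Bragg peaks for $p<2$ and have none for $p>2$ (Proposition 6).

The rate at $p=2$ on the cube is contained in Colasanto et al. (2026), and Propositions 4 and 5 adapt standard arguments. The main new results are (i) and (ii). We do not determine the exact subpolynomial factor in the last two rows of Table 1.

**Organization.** Section 2 states the main result. Section 3 treats the general lower bound and the transition at $p=2$. Section 4 gives the construction, and Section 5 the obstructions. All proofs are in Appendix A.

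## 2 Definitions and the Main Result

Fix $d\ge1$, $1\le p<\infty$ and $d/p<s<1+d/p$. Let $q$ be conjugate to $p$, and set
$$\sigma=s-\frac dp,\qquad \beta=\frac\sigma d+\max\Big\{\frac12,\frac1p\Big\}.$$
Thus $\beta=s/d$ when $p\le2$. For a finite signed measure $\eta$ of mass zero, write
$$\widehat\eta(u)=\int e^{i\langle u,x\rangle}d\eta(x),\qquad \|\eta\|_{\mathrm T}=\big\||u|^{-s}\widehat\eta\big\|_{L^p(\mathbb R^d)}.$$
Then $\mathrm T_{s,p}(\mu,\nu)=\|\mu-\nu\|_{\mathrm T}$. Constants $c,C>0$ may change from line to line. They never depend on the number of points or the size of a grid.

We use three facts from Mohammadi (2026). The distance between two Dirac masses is finite, dilation by $\lambda$ multiplies the norm by $\lambda^\sigma$, and convergence in $\mathrm T_{s,p}$ implies weak convergence. The inequalities of Minkowski and Hölder then give, for Schwartz functions $\phi$,
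$$\|\eta\|_{\mathrm T}\le C\int|x|^\sigma d|\eta|,\qquad \|\eta*\phi\|_\infty\le\|\widehat\eta\,\widehat\phi\|_{1}\le\|\eta\|_{\mathrm T}\,\big\||u|^s\widehat\phi\big\|_{q}.\tag{1}$$

**Definition 1 (Quantization error).** For a probability measure $\mu$, let
$$\mathcal E_n(\mu)=\inf_{x_1,\dots,x_n\in\mathbb R^d}\mathrm T_{s,p}\Big(\frac1n\sum_{j=1}^n\delta_{x_j},\ \mu\Big).$$
We call $\mu$ *regular* if it is carried by $[0,1]^d$ and has a strictly positive density $\rho\in C^\infty([0,1]^d)$.

Points may repeat. By continuity, requiring them to be distinct does not change $\mathcal E_n$.

**Theorem 2 (Optimal rate).** *Let $\mu$ be regular. Then $\mathcal E_n(\mu)=n^{-\beta+o(1)}$. Moreover, $n^\beta\mathcal E_n(\mu)\to\infty$ in each of the following two cases.*

- *(E1) $p=1$.*
- *(E2) $d=1$, $1<p<2$, $s\ge1$, and $\rho$ is not constant.*

*In every other case, $cn^{-\beta}\le\mathcal E_n(\mu)\le Cn^{-\beta}$ for all $n$.*

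The upper bounds can be summed over cubes, which extends them to targets with unbounded support.

**Corollary 3 (Gaussian targets).** *If $\mu$ is the standard Gaussian measure on $\mathbb R^d$, then $\mathcal E_n(\mu)=n^{-\min\{\beta,1\}+o(1)}$. If $\beta<1$, then $\mathcal E_n(\mu)\asymp n^{-\beta}$.*

## 3 The Lower Bound and the Transition at $p=2$

The lower bound allows arbitrary weights. It rests on the Cassels–Montgomery positivity argument (Montgomery, 1994).

**Proposition 4 (Lower bound).** *Let $\mu$ have a density in $L^2$. There is $L$ such that every probability measure $\nu$ with at most $n$ support points satisfies*
$$\int_{|u|\le Ln^{1/d}}|\widehat\nu-\widehat\mu|^2\,du\ge1.\tag{2}$$
*Consequently, $\mathrm T_{s,p}(\nu,\mu)\ge cn^{-\beta}$.*

Stratified sampling matches this bound only for $p\ge2$.

**Proposition 5 (Stratified sampling).** *A regular $\mu$ is the average of $n$ probability measures whose supports have diameter at most $Cn^{-1/d}$. Draw one point independently from each, and let $\nu_n$ be the empirical measure. Then*
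$$\big(\mathbb E\,\mathrm T_{s,p}(\nu_n,\mu)^p\big)^{1/p}\asymp n^{-\sigma/d-1/2}.$$

**Proposition 6 (Bragg peaks).** *Let $\mu$ have a density in $L^2$, and let $\nu_n$ be $n$-point probability measures with $\mathrm T_{s,p}(\nu_n,\mu)\le An^{-\beta}$.*

1. *If $p<2$, then for all large $n$ there is $u_n$ with $|u_n|\asymp n^{1/d}$ and $|\widehat\nu_n(u_n)|\ge c$.*
2. *If $p>2$, then $\sup\{|\widehat\nu_n(u)|:r\le n^{-1/d}|u|\le r'\}\to0$ for all $0<r<r'<\infty$.*

In particular, no sequence of configurations attains the lower bound for exponents on both sides of $p=2$.

## 4 Equal-Weight Configurations for $p<2$

We first place real weights on a lattice and then round them to nonnegative integers. The integers are the multiplicities of the points.

### 4.1 Lattice Norms and a Weighted Rule

In Sections 4.1 and 4.2, assume $1<p<2$. Let $K$ be the least of $1,2,4,\dots$ that exceeds $s$. Let $N=2^J$ and $I=\{0,\dots,N-1\}$. We identify finitely supported functions on $\mathbb Z^d$ with atomic measures. For $g$ on $\mathbb Z^d$ and $e$ on $\mathbb Z$, put
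$$\|g\|_{\mathcal F}=\|\widehat g\|_{L^p([-\pi,\pi]^d)},\qquad |e|_s=\big\||\xi|^{-s}\widehat e\big\|_{L^p(-\pi,\pi)}.$$
The first norm is defined in every dimension and is multiplicative on tensor products. Write $\tau_tg(k)=g(k-t)$ and $\Delta=1-\tau_{-1}$.

Let $r_l(k)=(-1)^{\lfloor k/2^l\rfloor}$. For $S\subseteq\{0,\dots,J-1\}$, the Walsh function $W_S$ equals $\prod_{l\in S}r_l$ on $I$ and vanishes elsewhere. In $d$ dimensions, $S=(S_1,\dots,S_d)$, $W_S=\bigotimes_iW_{S_i}$ and $|S|=\sum_i|S_i|$.

**Lemma 7 (Lattice estimates).**

- *(a) In every dimension at most $d$, $\big\|\widehat g(\xi)\min\{1,|\xi|\}^K|\xi|^{-s}\big\|_{L^p}\le C\|g\|_{\mathcal F}$.*
- *(b) For $e$ on $\mathbb Z$ and $g$ on $\mathbb Z^{d-1}$, $\|e\otimes g\|_{\mathrm T}\le C|e|_s\|g\|_{\mathcal F}$. The factor $e$ may occupy any coordinate.*
- *(c) For $w$ on $\mathbb Z$ and $t\in\mathbb Z$, $|(1-\tau_t)^Kw|_s\le C|t|^s\|w\|_{\mathcal F}$.*
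- *(d) There is $R=R(p)\ge1$ such that multiplication by any $r_l$, or by the indicator of a periodically repeated interval, has norm at most $R$ for $\|\cdot\|_{\mathcal F}$. In particular, $\|W_S\|_{\mathcal F}\le CR^{|S|}N^{d/q}$ in dimension $d$.*

For $f=\sum_Sc_SW_S$ on $I^d$ and $0<\theta\le1$, we measure the sparsity of the expansion by
$$\Lambda_\theta(f)=1+\sum_S|c_S|^\theta R^{|S|}.$$
The next proposition uses the least-squares quadrature weights of Wilson (1970). It also uses a discrete form of the decay of Walsh coefficients established by Dick (2008).

**Proposition 8 (Weighted lattice rule).** *Let $\mu$ be regular, and let $\mu^N$ have density $\rho(x/N)$ on $[0,N]^d$. For large $N$ there is $f_0:I^d\to[c_0,\infty)$, with $c_0>0$ independent of $N$, such that*
$$\sum f_0=N^d,\qquad\|f_0-\mu^N\|_{\mathrm T}\le CN^{d/q},\qquad\Lambda_\theta(f_0)\le C_\theta\quad(0<\theta\le1).$$

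After rescaling, this rule has $N^d$ atoms and error $O(N^{-s})$. Unequal positive weights therefore attain $n^{-\beta}$ for all $1<p<2$. The loss in case (E2) comes entirely from requiring equal weights.

### 4.2 Rounding

**Theorem 9 (Rounding).** *Let $N$ be large, and let $f:I^d\to\mathbb R$ have integer sum. There is $a:I^d\to\mathbb Z$ with the same sum such that*
$$a\ge f-E,\qquad\|a-f\|_{\mathrm T}\le EN^{d/q},$$
*where $E$ can be chosen as follows.*

- *(a) If $d\ge2$ or $s<1$, then $E=C\Lambda_\theta(f)$ for some $\theta=\theta(d,p,s)\in(0,1/2]$.*
- *(b) If $d=1$, then $E=C_\theta N^{4\theta}\Lambda_\theta(f)$ for any prescribed $\theta\in(0,1]$.*

The scale $N^{d/q}$ is that of a constant function on $I^d$. Independent rounding errors would give the larger scale $N^{d/2}$.

The proof uses three one-dimensional lemmas. The first writes the rounding error as a $K$th difference, as in sigma–delta quantization (Daubechies and DeVore, 2003; see Krahmer and Lupoli, 2026, for halftoning). The usual schemes round the values of a $K$-fold sum. We round its Walsh coefficients instead, and a discrete version of a formula of Fine (1949) shows that few of them are nonzero.

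**Lemma 10 (Rounding along a line).** *Let $W_S$ be a Walsh function on $I$, let $c\in\mathbb R$, and let $0\le t\le J$ be an integer. There is $w$ such that $\Delta^Kw$ is supported in $I$,*
$$\|w\|_\infty\le(t+1)^K,\qquad\|w\|_{\mathcal F}\le C(t+1)^KR^{|S|}N^{1/q},$$
*and the following hold.*

- *(i) If $t=J$, then $cW_S-\Delta^Kw$ is integer-valued outside $\{0,\dots,K-1\}$.*
- *(ii) If $c\in2^{K-t}K!\,\mathbb Z$, then $cW_S-\Delta^Kw$ is integer-valued everywhere.*

These bounds do not improve when $c$ is small, so summing them over an expansion loses a factor. When $d\ge2$, a small term can first be moved onto a sparse family of lines, where rounding is cheap.

**Lemma 11 (Coarsening).** *Let $W_S$ be a Walsh function on $I$, and let $H=K2^\ell\le N$. Then*
$$W_S=\sum_{0\le j<K}y_jV_j+e,$$
*where $V_j$ is a Walsh function of degree at most $|S|$ transplanted to the progression $j2^\ell+H\{0,\dots,N/H-1\}$, and*
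$$K!\,2^{K\ell}y_j\in\mathbb Z,\qquad\|e\|_\infty\le C2^\ell,\qquad|e|_s\le C2^{\ell s}R^{|S|}N^{1/q}.$$
*If $K=1$, then $y_0\in\{0,2^\ell\}$.*

Rounding errors accumulate on these lines and could make some multiplicities negative. The third lemma supplies the missing points from nearby lines.

**Lemma 12 (Compensation).** *Let $\alpha=1/(4Kq)$ and*
$$\Phi(k)=\sum_{\ell=0}^J2^{\alpha\ell}\,\mathbf 1[k\bmod2^\ell<K].$$
*There is $\Psi:I\to\mathbb Z$ with sum zero such that $\Psi\ge\Phi-C$ on $I$ and $|\Psi|_s\le CN^{1/q}$.*

### 4.3 Upper Bounds

**Theorem 13 (Equal-weight upper bounds).** *Let $\mu$ be regular and $1\le p<2$.*

- *(a) For every $\varepsilon>0$, $\mathcal E_n(\mu)\le C_\varepsilon n^{-s/d+\varepsilon}$.*
- *(b) Suppose $p>1$. If $d\ge2$, or $s<1$, or $\rho$ is constant, then $\mathcal E_n(\mu)\le Cn^{-s/d}$.*
- *(c) If $p>1$, $d=1$ and $\rho$ is a polynomial of degree $r$, then $\mathcal E_n(\mu)\le Cn^{-s}(\log n)^{s(r+2)}$ for $n\ge2$.*

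*The constants in (a) and (b) depend on $\rho$ only through a positive lower bound for $\rho$ and upper bounds for finitely many derivatives.*

## 5 Two Obstructions

Both obstructions start from the fact that a function with concentrated spectrum has an almost period. Integrality of the masses then transfers this almost period to the target. The mechanism resembles those of Beurling and Helson (1953) and Cohen (1960), although we use neither theorem.

**Lemma 14 (Almost periods).** *Let $\widehat g\in L^1(\mathbb R^d)$, and set $m_j=\int_{j+[0,1)^d}|\widehat g|$ for $j\in\mathbb Z^d$.*

- *(a) For bounded $X\subset\mathbb R^d$, $\|g\|_{L^2(X)}\le C_X(\sum_jm_j^2)^{1/2}$.*
- *(b) Suppose at most $Z$ of the $m_j$ are nonzero, and let $Q\ge2$ be an integer. There is $t\in\{kQ^{-Z-1}:1\le k\le Q^Z\}$ with $\|g(\cdot+t\mathbf e_1)-g\|_\infty\le2\|\widehat g\|_1/Q$.*

On the line, the counting discrepancy modulo one is determined by the target alone. Aizenman et al. (2001) use this observation to prove symmetry breaking in particle systems. Here it shows that the discrepancy has no almost periods when the density varies.

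**Theorem 15 (Obstruction on the line).** *Let $d=1$, $1\le p<2$ and $s\ge1$. If $\mu$ is regular and $\rho$ is not constant, then*
$$\mathcal E_n(\mu)\ge c\,n^{-s}(\log n)^{(2-p)/(4p)}.$$

For polynomial densities in case (E2), the loss thus lies between two positive powers of $\log n$. The second obstruction holds in every dimension and requires no smoothness.

**Theorem 16 (Obstruction at $p=1$).** *Let $p=1$, and let $\mu$ be any probability measure on $\mathbb R^d$ with bounded density. Then $n^{s/d}\mathcal E_n(\mu)\to\infty$.*

## 6 Further Directions

The size of the loss in cases (E1) and (E2) remains open. The simplest instance is a linear density with $d=s=1$. For $p=1$ and $d\ge2$, our lower bound uses compactness and gives no explicit growth. It is also natural to ask for the exponent on domains with curved boundary. The Fourier transform of the indicator of a ball lies in $L^p$ only for $p>2d/(d+1)$, so the boundary may affect the rate for small $p$.

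## 7 Conclusion

For smooth positive densities on a cube, we found the quantization exponent of $\mathrm T_{s,p}$ throughout its finiteness window and decided when the pure power law holds. Stratified sampling has optimal order for $p\ge2$. For $p<2$, a better rate is available and requires Bragg peaks. Equal weights attain that rate except at $p=1$ and, for nonuniform targets on the line, when $s\ge1$.

## Appendix A: Proofs

### A.1 Proof of Proposition 4

Choose a Schwartz function $\phi\ge0$ with $\phi(0)>0$ and $0\le\widehat\phi\le\mathbf 1_{B(0,1)}$. For $\nu=\sum_jw_j\delta_{x_j}$ and $U=Ln^{1/d}$,
$$\int_{|u|\le U}|\widehat\nu|^2\ge(2\pi U)^d\sum_{i,j}w_iw_j\,\phi\big(U(x_i-x_j)\big)\ge(2\pi L)^d\phi(0),$$
because $\sum w_j^2\ge1/n$. Since $\widehat\mu\in L^2$, a large $L$ gives (2).

Put $\eta=\nu-\mu$. If $p\le2$, the bound $|\widehat\eta|\le2$ gives $\|\widehat\eta\|_{L^p(|u|\le U)}\ge c$. If $p\ge2$, Hölder's inequality bounds the same norm below by $cn^{1/p-1/2}$. Multiplying by $U^{-s}$ finishes the proof. ∎

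### A.2 Proof of Proposition 5

Divide $[0,1]^d$ into $\lceil n^{1/d}\rceil^d$ equal cubes, and order them so that consecutive cubes touch. Cut the mass, in this order, into $n$ equal portions. Each cube has mass at least $c/n$, so each portion uses a bounded number of consecutive cubes.

Let $\eta=\nu_n-\mu$. Then $n\widehat\eta(u)$ is a sum of $n$ independent centered variables bounded by $C\min\{1,n^{-1/d}|u|\}$. Hoeffding's inequality gives, for each $r>0$,
$$\mathbb E|\widehat\eta(u)|^r\le C_rn^{-r/2}\min\{1,n^{-1/d}|u|\}^r.$$
Taking $r=p$ and integrating against $|u|^{-ps}$ proves the upper bound.

For $p\ge2$ the lower bound is Proposition 4. Let $p<2$, and take all integrals over the ball in (2). With probability at least $1/2$ we have $\int|\widehat\eta|^4\le C/n$. Hölder's inequality and (2) give $1\le(\int|\widehat\eta|^p)^2(\int|\widehat\eta|^4)^{2-p}$. On that event, therefore, $\|\eta\|_{\mathrm T}\ge cn^{-s/d+1/p-1/2}$. ∎

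### A.3 Proof of Proposition 6

Put $\eta_n=\nu_n-\mu$. For every $r>0$,
$$\|\widehat\eta_n\|_{L^p(|u|\le rn^{1/d})}\le Ar^sn^{s/d-\beta}.$$
Let $p<2$. For small $r$, this ball contributes at most $1/2$ to (2). On the remaining annulus we get $\sup|\widehat\eta_n|^{2-p}\ge\frac12(AL^s)^{-p}$.

Let $p>2$. The displayed norm tends to zero for every $r$. The measures $\nu_n$ converge weakly, so the functions $\widehat\eta_n$ are uniformly equicontinuous. Hence they tend to zero uniformly on these balls.

Both claims follow because $\widehat\mu$ vanishes at infinity. ∎

### A.4 Proof of Lemma 7

For (a) and (b), split frequency space into periods. On the central period use $K>s$ and $|\xi|\ge|\xi_i|$, respectively. On the other periods, the suprema of $|\xi|^{-ps}$ are summable because $ps>d$. For (b) we also use $\|e\|_{\mathcal F}\le\pi^s|e|_s$. Part (c) follows from $|1-e^{it\xi}|^K\le2^K|t\xi|^s$.

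For (d) we use two classical theorems, valid for $1<p<\infty$ with constants depending only on $p$ (Zygmund, 1959, Chapters VII and X). By the theorem of M. Riesz, projection onto an interval of frequencies is bounded on $L^p$ of the circle. By the Marcinkiewicz–Zygmund inequalities, the $L^p$ norm of a polynomial $\sum_{0\le r<L}G_rz^r$ is comparable to the normalized $\ell^p$ norm of its values at the $L$th roots of unity.

Let $L$ be the period of the repeated interval, and put $G_r(\xi)=\sum_{k\equiv r\ (L)}g(k)e^{ik\xi}$. The values just mentioned are then $\widehat g(\xi+2\pi j/L)$. Multiplying $g$ by the indicator retains an interval of the coefficients $G_r(\xi)$. Apply the two theorems and integrate the $p$th powers in $\xi$. Each $r_l$ is a difference of two such indicators. Finally, $\|\mathbf 1_I\|_{\mathcal F}\le CN^{1/q}$ by the usual bound for the Dirichlet kernel. ∎

### A.5 Proof of Proposition 8

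**Step 1. Smooth functions have sparse expansions.** Let $\varphi$ be smooth on $[0,1-1/N]^d$, and write $\varphi(k/N)=\sum c_SW_S(k)$. We claim that $\Lambda_\theta$ of this function is bounded in terms of $\|\varphi\|_{C^r}$, uniformly in $N$, once $2^{\theta r/2}\ge(1+R)^d$.

Call $J-l$ the depth of the digit $(i,l)$, and let $h(S)$ be the total depth of the digits in $S$. Let $S'$ consist of $r$ deepest digits of $S$, or of all of them if $|S|\le r$. Averaging first over the digits in $S'$ produces an iterated difference of $\varphi$, so
$$|c_S|\le\|\varphi\|_{C^r}2^{-h(S')}.$$
Every digit of $S\setminus S'$ has depth at most $h(S')/r$. For fixed $S'$, the sum of $R^{|S\setminus S'|}$ is thus at most $(1+R)^{dh(S')/r}\le2^{\theta h(S')/2}$. Hence
$$\sum_S|c_S|^\theta R^{|S|}\le C\sum_{S'}2^{-\theta h(S')/2}\le C\prod_{t\ge1}(1+2^{-\theta t/2})^d<\infty.$$

**Step 2. Positive weights.** For a power of two $B\ge K$, let $G_B$ be the positive definite matrix with entries $B^{-1}\sum_{0\le j<B}(j/B)^{a+b}$, where $0\le a,b<K$. Define
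$$\lambda_j(z)=\sum_{a,b}(G_B^{-1})_{ab}(j/B)^az^b .$$
Then $B^{-1}\sum_j\lambda_j(z)P(j/B)=P(z)$ whenever $\deg P<K$. As $B\to\infty$, $G_B$ tends to the Hilbert matrix $G$. Therefore
$$\int_0^1\lambda_j=\sum_a(G_B^{-1}G)_{a0}(j/B)^a\to1$$
uniformly in $j$. Fix $B$ so that all these integrals exceed $1/2$. For $j\in\{0,\dots,B-1\}^d$, set $\lambda_j(z)=\prod_i\lambda_{j_i}(z_i)$.

Let $N'=N/B$. For $b\in\{0,\dots,N'-1\}^d$ and $z\in[0,1]^d$, put
$$g_z(b)=\rho\Big(\frac{b+z}{N'}\Big),\qquad f_0(Bb+j)=\int_{[0,1]^d}g_z(b)\lambda_j(z)\,dz.$$
For large $N$ we have $f_0\ge2^{-d-1}\min\rho$. Since $\sum_j\lambda_j=B^d$, the sum of $f_0$ is $N^d$. Step 1 applies to $b\mapsto f_0(Bb+j)$ for each $j$. The residue $j$ involves a bounded number of digits, so $\Lambda_\theta(f_0)\le C_\theta$.

**Step 3. The error.** The Fourier transform of $f_0-\mu^N$ is
$$\int_{[0,1]^d}\widehat g_z(B\xi)\Big(\sum_j\lambda_j(z)e^{i\langle\xi,j\rangle}-B^de^{iB\langle\xi,z\rangle}\Big)dz.$$
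By Taylor's formula and Step 2, the bracket is $O(\min\{1,|\xi|\}^K)$. Step 1 with $\theta=1$ and Lemma 7(d) give $\|g_z\|_{\mathcal F}\le CN^{d/q}$. Now apply Minkowski's inequality and Lemma 7(a). ∎

### A.6 Proof of Lemma 10

Let $\mathcal L_0,\dots,\mathcal L_{K-1}$ be the Lagrange polynomials for the nodes $0,\dots,K-1$. Since $\mathcal L_j(x)=\binom xj\binom{K-1-x}{K-1-j}$, they are integer-valued on $\mathbb Z$, and their coefficients lie in $\mathbb Z/K!$.

**Step 1. Summation changes at most one digit.** On the block $\{0,\dots,2^t-1\}$, let $\Sigma g(k)=\sum_{k\le k'<2^t}g(k')$. We claim that, for a Walsh function $W_A$ on this block, $\Sigma W_A$ involves only those $W_{A'}$ with $|A\triangle A'|\le1$.

For $A=\emptyset$ this holds because $2^t-k$ is affine in the $r_l$. Otherwise let $l=\min A$ and $y=k\bmod2^l$. The function $W_{A\setminus\{l\}}$ is constant on each period of $r_l$, and $r_l$ sums to zero there. Direct summation gives
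$$\Sigma W_A=-2^{l-1}W_{A\setminus\{l\}}+(2^{l-1}-y)W_A.$$
Since $y$ is affine in $r_0,\dots,r_{l-1}$, the claim follows.

**Step 2. Rounding the coefficients.** Factor $W_S(b2^t+k)=W'(b)W''(k)$ for $0\le k<2^t$. By Step 1, $G=\Sigma^K(cW'')$ has at most $(t+1)^K$ nonzero Walsh coefficients. Their degrees exceed that of $W''$ by at most $K$.

Replace each coefficient by its fractional part, and restrict the resulting function to $K\le k<2^t$. Call this $w_0$, and set $w(b2^t+k)=W'(b)w_0(k)$. The supremum bound is immediate, and the Fourier bound follows from Lemma 7(d). The function $\Delta^Kw_0$ is supported in the block.

Extend $G$ by zero to the right. Then $G-w_0$ is integer-valued for $k\ge K$. For $k\ge0$ we have
$$v:=cW''-\Delta^Kw_0=\Delta^K(G-w_0),$$
so $v$ is also integer-valued for $k\ge K$. This proves (i).

**Step 3. The first $K$ values.** The power $k^i$ is an integer polynomial of degree at most $i$ in the binary digits $(1-r_l)/2$. Hence $\sum_kW''(k)k^i\in2^{t-i}\mathbb Z$. The function $\Delta^Kw_0$ annihilates polynomials of degree less than $K$. Under the hypothesis of (ii), it follows that
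$$v(j)+\sum_{k\ge K}v(k)\mathcal L_j(k)=c\sum_kW''(k)\mathcal L_j(k)\in\mathbb Z\qquad(0\le j<K).$$
Thus $v(j)\in\mathbb Z$, which proves (ii). ∎

### A.7 Proof of Lemma 11

Factor $W_S(bH+k)=W'(b)W''(k)$ for $0\le k<H$. Set
$$V_j(bH+j2^\ell)=W'(b),\qquad y_j=\sum_{0\le k<H}W''(k)\mathcal L_j(k/2^\ell).$$
The assertions about $y_j$ and $\|e\|_\infty$ follow from this formula.

The function $e_0=W''-\sum_jy_j\delta_{j2^\ell}$ annihilates polynomials of degree less than $K$, and its $\ell^1$ norm is at most $CH$. Therefore
$$|\widehat e(\xi)|=|\widehat{W'}(H\xi)|\,|\widehat e_0(\xi)|\le CH\,|\widehat{W'}(H\xi)|\min\{1,H|\xi|\}^K.$$
A change of variables and Lemma 7(a),(d) give $|e|_s\le CH^{s+1/q}R^{|S|}(N/H)^{1/q}$. ∎

### A.8 Proof of Lemma 12

Let $v_\ell=\lceil\alpha\ell\rceil$ and $A_\ell=\{2^{v_\ell}(2i+1):0\le i<2^{v_\ell}\}$. This set has $2^{v_\ell}$ elements, each less than $8\cdot2^{2\alpha\ell}$. Choose $\ell_0$ so that $K(1+8\cdot2^{2\alpha\ell})\le2^\ell$ for all $\ell\ge\ell_0$. With $P_\ell=\mathbf 1_{I\cap2^\ell\mathbb Z}$, define
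$$\Psi_0=\sum_{\ell=\ell_0}^J\sum_{t\in A_\ell}(1-\tau_t)^KP_\ell,\qquad\Psi=\sum_{0\le i<K}\tau_i\Psi_0.$$
The function $\Psi$ is integer-valued, has sum zero and is supported in $I$. By Lemma 7(c),(d),
$$|\Psi|_s\le C\sum_\ell2^{\alpha(1+2s)\ell}(N2^{-\ell})^{1/q}\le CN^{1/q},$$
since $\alpha(1+2s)<1/q$.

Expand $(1-\tau_t)^K$ in $\Psi_0$. The unshifted terms contribute at least $\sum_{\ell=\ell_0}^J2^{\alpha\ell}P_\ell$. A shifted term $\tau_{jt}P_\ell$, with $1\le j\le K$, is nonzero at $k$ only if $k\bmod2^\ell=jt$. As $0<jt<2^\ell$, the $2$-adic valuation of $k$ then equals $v_\ell$ plus that of $j$. For given $k$ and $j$, this leaves at most $1+1/\alpha$ values of $\ell$, and each determines $t$.

The shifted terms therefore have a bounded sum. Adding the $K$ translates gives $\Psi\ge\Phi-C$ on $I$. ∎

### A.9 Proof of Theorem 9

Call $e$ an *admissible error* for $g$ if $e$ is supported in $I^d$, has sum zero, and $g-e$ is integer-valued away from the origin. Admissible errors can be added and negated. If $g$ has integer sum, then $g-e$ is integer-valued at the origin as well.

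**Step 1. Binary expansion.** Write $f=\sum c_SW_S$ and $\Lambda=\Lambda_\theta(f)$. Put $\kappa=2^K(K!)^2$ and $m_*=(2d+1)J$. Expanding $|c_S|/\kappa$ in base two gives
$$c_S=z_S+\kappa\sum_{m=1}^{m_*}b_{S,m}2^{-m}+c_S',$$
where $z_S\in\mathbb Z$, $b_{S,m}\in\{0,\operatorname{sgn}c_S\}$ and $|c_S'|\le\kappa2^{-m_*}$. If $b_{S,m}\ne0$, then $|c_S|\ge2^{-m}$. Hence
$$\sum_{S:\,b_{S,m}\ne0}R^{|S|}\le2^{\theta m}\Lambda.\tag{A.1}$$
The function $f'=\sum c_S'W_S$ has $\ell^1$ norm at most $\kappa/N$. By (1), its admissible error $f'-(\sum f')\delta_0$ is $O(1)$ both pointwise and in $\|\cdot\|_{\mathrm T}$. It remains to treat the terms $g=\kappa2^{-m}W_S$.

**Step 2. Proof of (b).** Here $K\le2$. Apply Lemma 10(i) to $g$, and move the remaining fractional parts to the origin. This gives an admissible error with $\|e\|_\infty\le CJ^2$ and $\|e\|_{\mathrm T}\le CJ^2R^{|S|}N^{1/q}$. Sum these errors using (A.1), and subtract the total from $f$. We obtain $E=CJ^3N^{3\theta}\Lambda\le C_\theta N^{4\theta}\Lambda$.

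**Step 3. A summable bound for one term.** Assume the hypothesis of (a), and put
$$\gamma=\frac1{2Kq(2d+1)},\qquad\ell=\lfloor\gamma m\rfloor,\qquad H=K2^\ell.$$
Then $K\ell\le m/2$, and $H\le N$ for large $N$. We claim that, for some $\omega=\omega(d,p,s)>0$, the term $g$ has an admissible error with
$$\|e\|_{\mathrm T}\le C2^{-\omega m}R^{|S|}N^{d/q},\qquad|e(k)|\le C2^{-\omega m}+Cm^K\sum_{i=1}^d\mathbf 1[k_i\bmod2^\ell<K].\tag{A.2}$$
All norm estimates in this step use Lemma 7(b)–(d).

*The case $d=1$, $s<1$.* Here $K=1$. Apply Lemma 11 at level $\ell'=\min\{m,J\}\ge\ell$. The function $\kappa2^{-m}y_0V_0$ is integer-valued if $m\le J$, and it is supported at the origin otherwise. The resulting error has norm at most $C2^{-(1-s)m}R^{|S|}N^{1/q}$. Pointwise it is at most $\kappa2^{-m}+\kappa\mathbf 1_{2^{\ell'}\mathbb Z}$ in absolute value. This proves (A.2).

*The case $d\ge2$.* Apply Lemma 11 at level $\ell$ to $W_{S_2}$. This gives
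$$g=\sum_{j<K}(c_jW_{S_1})\otimes V_j\otimes W_{S_3}\otimes\dots\otimes W_{S_d}+e',\qquad c_j=\kappa2^{-m}y_j\in2^{K-2m}K!\,\mathbb Z.$$
Here $\|e'\|_\infty\le C2^{\ell-m}$ and $\|e'\|_{\mathrm T}\le C2^{\ell s-m}R^{|S|}N^{d/q}$, so $e'$ obeys (A.2).

Next apply Lemma 10 to each $c_jW_{S_1}$, with $t=\min\{2m,J\}$. The error $\Delta^Kw\otimes V_j\otimes W_{S_3}\otimes\cdots$ is $O(m^K)$ and vanishes unless $2^\ell$ divides $k_2$. Since $V_j$ has only $N/H$ entries, the norm of this error is at most $Cm^K2^{-\ell/q}R^{|S|}N^{d/q}$. It therefore obeys (A.2). If $2m\le J$, Lemma 10(ii) shows that what remains is integer-valued, and the claim is proved.

Suppose $2m>J$. Modulo integer-valued functions, there remain at most $K^2$ terms
$$c\,\delta_{k_1}\otimes V_j\otimes W_{S_3}\otimes\cdots,\qquad|c|\le1,\quad k_1<K.$$
Apply Lemma 10(i) to $cV_j$ on its progression, where $\Delta$ becomes $1-\tau_{-H}$. Treat the remaining fractional parts by Lemma 10(i) in coordinates $3,\dots,d$, in turn. This leaves $O(1)$ point masses of size at most one in $[0,K)\times[0,KH)^{d-1}$. Move them to the origin, which costs $O(H^\sigma)$ by (1).

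All these further errors are $O(J^K)$ and are supported in $\{k_1<K\}$. Their norms total at most $CJ^KH^sR^{|S|}N^{(d-1)/q}$. Since $J<2m$ and $m\le m_*$,
$$J^KH^sN^{-1/q}\le Cm^K2^{K\gamma m}2^{-2K\gamma m}.$$
Thus (A.2) holds with $\omega=\gamma/(2q)$.

**Step 4. Summation and compensation.** Choose $\theta=\frac12\min\{\omega,\alpha\gamma\}$. Add the admissible errors of all terms, and use (A.1) and (A.2). We obtain an admissible error $e$ for $f$ with
$$\|e\|_{\mathrm T}\le C\Lambda N^{d/q},\qquad|e(k)|\le C_1\Lambda\sum_{i=1}^d\Phi(k_i).$$
For the pointwise bound we used $\Phi\ge1$ and $\sum_{m:\lfloor\gamma m\rfloor=\ell}m^K2^{\theta m}\le C2^{\alpha\ell}$. Define
$$a(k)=f(k)-e(k)+\lceil C_1\Lambda\rceil\sum_{i=1}^d\Psi(k_i),\qquad k\in I^d.$$
This function is integer-valued and has the same sum as $f$. Lemmas 12 and 7 give $a\ge f-C\Lambda$ and $\|a-f\|_{\mathrm T}\le C\Lambda N^{d/q}$. ∎

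### A.10 Proof of Theorem 13

Bounded values of $n$ are covered by (1), so we take $n$ large.

**Step 1. The case $p>1$.** Given a power of two $N\le n^{1/d}$, put $M=n/N^d$ and $f=Mf_0$, with $f_0$ from Proposition 8. Then $\sum f=n$ and $\Lambda_\theta(f)\le C_\theta M^\theta$.

Suppose $f$ can be rounded as in Theorem 9 with $E\le c_0M$. Then $a\ge0$, so $\nu=n^{-1}\sum_ka(k)\delta_{k/N}$ consists of $n$ equally weighted points. By dilation,
$$\mathrm T_{s,p}(\nu,\mu)=n^{-1}N^{-\sigma}\|a-M\mu^N\|_{\mathrm T}\le Cn^{-1}N^{-\sigma}MN^{d/q}=CN^{-s}.$$
It remains to choose $N$.

If $d\ge2$ or $s<1$, then $E\le CM^{1/2}$. Take $M\in[M_0,2^dM_0)$ with $M_0$ a large constant. This gives the rate $n^{-s/d}$.

If $d=1$, take $N\asymp n^{1-\varepsilon}$ and $\theta=\varepsilon/6$. Then $E\le Cn^{5\varepsilon/6}\le c_0M$. Since $\varepsilon\in(0,1)$ is arbitrary, (a) follows for $p>1$.

For (c), the function $b\mapsto f_0(Bb+j)$ is a polynomial of degree at most $r$. Thus $f$ has $O(J^r)$ nonzero Walsh coefficients, all of bounded degree. Applying Lemma 10(i) directly to each term, as in Step 2 of Section A.9, gives $E=CJ^{r+2}$. Take $M$ comparable to a large multiple of $(\log n)^{r+2}$.

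The remaining case of (b) is $d=1$, $1\le s<2$ and $\rho\equiv1$. Use the $n$ midpoints. After dilation by $n$ and multiplication by $n$, the error has Fourier transform
$$\Big(\sum_{k=0}^{n-1}e^{ik\xi}\Big)\Big(e^{i\xi/2}-\int_0^1e^{i\xi z}dz\Big).$$
The second factor is $O(\min\{1,\xi^2\})$. Lemma 7(a) gives $\mathcal E_n\le Cn^{-1-\sigma+1/q}=Cn^{-s}$.

**Step 2. The case $p=1$.** Take $\sigma<\sigma'<1$ and $1<r<2$, and put $s'=\sigma'+d/r$. Apply Hölder's inequality for the measure $|u|^{-d}du$ on $|u|\le U$, and use $|\widehat\nu-\widehat\mu|\le2$ outside. This gives
$$\mathrm T_{s,1}(\nu,\mu)\le CU^{\sigma'-\sigma}\,\mathrm T_{s',r}(\nu,\mu)+CU^{-\sigma}.$$
Optimizing $U$ yields $\mathrm T_{s,1}\le C\,\mathrm T_{s',r}^{\sigma/\sigma'}$. Apply Step 1 with $(s',r)$ sufficiently close to $(s,1)$.

The density entered only through Proposition 8, whose constants have the stated dependence. ∎

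### A.11 Proof of Lemma 14

For (a), take $\chi\in C_c^\infty$ equal to one on $X$. Then $|\widehat{\chi g}(u)|\le C\sum_jm_j(1+|u-j|)^{-d-1}$. Apply the Cauchy–Schwarz inequality and Plancherel's theorem.

For (b), Dirichlet's simultaneous approximation theorem gives $t$ of the stated form such that $tj_1/(2\pi)$ is within $1/Q$ of an integer whenever $m_j\ne0$. Since $t\le1/Q$, we have $|e^{itu_1}-1|\le(2\pi+1)/Q$ on the corresponding cubes. Now use Fourier inversion. ∎

### A.12 Proof of Theorem 15

Let $\nu=n^{-1}\sum\delta_{x_j}$, $\eta=\nu-\mu$ and $A=\max\{2,n^s\|\eta\|_{\mathrm T}\}$. Define
$$D(x)=n\,\eta((-\infty,x]).$$
This function is bounded and compactly supported, and $|\widehat D(u)|=n|\widehat\eta(u)|/|u|$. Choose an interval in $[0,1]$ on which $|\rho'|\ge c$, and let $X$ be its left half. Put $\varepsilon=|X|/(20\pi)$.

**Step 1. High frequencies.** From $|\widehat\eta|\le2$ and $\widehat\mu\in L^2$ we get $\int_{|u|\le2n}|\widehat\nu|^2\le CA^p$. We extend this to other intervals by Wiener's positivity argument. Since $\nu$ and the Fejér kernel are nonnegative, for every $v\in\mathbb R$,
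$$\int\Big(1-\frac{|u-v|}{2n}\Big)_+|\widehat\nu|^2\,du\le\int\Big(1-\frac{|u|}{2n}\Big)_+|\widehat\nu|^2\,du.$$
Hence $|\widehat\eta|^2$ has integral at most $CA^p$ on every interval of length $n$. It follows that $\int_{|u|>Ln}|\widehat D|^2\le CA^p/L$ for $L\ge1$. Take $L$ to be a large multiple of $A^p$. Then the part of $D$ with frequencies $|u|>Ln$ has $L^2$ norm at most $\varepsilon$.

**Step 2. An almost period.** Since $s\ge1$,
$$\|\widehat D\|_{L^p(|u|\le Ln)}\le AL^{s-1}=:A'\le CA^b,\qquad b=1+p(s-1)<2.$$
The masses $m_j$ of this low-frequency part, defined in Lemma 14, have $\ell^p$ norm at most $A'$. After removing the $Z$ largest, the rest have $\ell^2$ norm at most $A'Z^{1/2-1/p}$.

By Lemma 14(a), we can choose $Z\le CA^{2pb/(2-p)}$ and write $D=P+g$ with the following properties. The transform $\widehat P$ is supported in $Z$ unit intervals, $\|\widehat P\|_1\le ZA'$, and $\|g\|_{L^2(0,1)}\le2\varepsilon$. Apply Lemma 14(b) to $P$ with $Q=\lceil2ZA'/\varepsilon\rceil$. We obtain $t$ with
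$$Q^{-Z-1}\le t\le|X|,\qquad\|D(\cdot+t)-D\|_{L^2(X)}\le5\varepsilon.$$

**Step 3. Integrality.** Let $\psi(x)=\int_x^{x+t}\rho$. Because the weights are equal, $D(x+t)-D(x)\equiv-n\psi(x)$ modulo one. Step 2 therefore gives
$$\Big|\int_Xe^{-2\pi in\psi(x)}dx\Big|\ge|X|-10\pi\varepsilon=\frac{|X|}2.$$
On $X$ we have $|\psi'|\ge ct$ and $|\psi''|\le Ct$. Integration by parts bounds the same integral by $C/(nt)$. Hence $Q^{Z+1}\ge cn$, and
$$\log n-C\le(Z+1)\log Q\le CA^{2pb/(2-p)}\log A\le CA^{4p/(2-p)}.$$
This proves the theorem for large $n$. Proposition 4 covers the other values. ∎

### A.13 Proof of Theorem 16

Put $h=n^{-1/d}$ and $\phi_h=h^{-d}\phi(\cdot/h)$, and let $\rho$ be the density of $\mu$. Suppose that, along a subsequence, the measures $\nu_n=h^d\sum_{j=1}^n\delta_{x_j}$ satisfy $\|\eta_n\|_{\mathrm T}\le Ah^s$, where $\eta_n=\nu_n-\mu$. By (1) with $q=\infty$,
$$\|\eta_n*\phi_h\|_\infty\le\|\widehat{\eta_n*\phi_h}\|_1\le C_\phi\qquad(\phi\in C_c^\infty).\tag{A.3}$$
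Take $\phi\ge\mathbf 1_{B(0,1)}$. Since $\rho$ is bounded, there is an integer $M$ such that every ball of radius $h$ contains at most $M$ of the $x_j$.

From now on, let $r=1/(5M)$, and fix $\phi\in C_c^\infty$ supported in the open ball $B(0,r)$ with $\int\phi=1$. Set
$$\psi=\partial_1\phi,\qquad g_n=\eta_n*\psi_h,\qquad\varepsilon=\frac1{2|B(0,1)|}.$$

**Step 1. An almost period independent of $n$.** We use a concentration-compactness splitting. Arrange the masses of $|\widehat g_n|$ on unit cubes in decreasing order, $m_{n,1}\ge m_{n,2}\ge\cdots$. By (A.3) their sum is at most $C$. Pass to a subsequence on which each $m_{n,j}$ has a limit $m_j$. Choose $Z$ with $\sum_{j>Z}m_j<\varepsilon/4$. There are then integers $Z_n\to\infty$ with $\sum_{Z<j\le Z_n}m_{n,j}\le\varepsilon/4$ for large $n$.

Split $g_n=g_n'+g_n''+g_n'''$ according to the ranks $j\le Z$, $Z<j\le Z_n$ and $j>Z_n$. Then $\|g_n''\|_\infty\le\varepsilon/4$. Since $\sum_{j>Z_n}m_{n,j}^2\le C^2/Z_n$, Lemma 14(a) gives $g_n'''\to0$ in $L^2_{\rm loc}$.

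Apply Lemma 14(b) to $g_n'$ with a large fixed $Q$. The resulting shifts lie in a fixed finite set of nonzero vectors. Along a further subsequence, one vector $v\ne0$ therefore satisfies $\|g_n'(\cdot+v)-g_n'\|_\infty\le\varepsilon/2$ for all $n$.

Let $\zeta_n=h^d\sum_j(\delta_{x_j-v}-\delta_{x_j})$ and $G_n=\zeta_n*\psi_h$. Because $\int\psi=0$, we have $\rho*\psi_h\to0$ in $L^1$. Thus $G_n$ differs from $g_n(\cdot+v)-g_n$ by $o(1)$ in $L^1$. Consequently, for every bounded $X$,
$$\int_X(|G_n|-\varepsilon)_+\to0.\tag{A.4}$$

**Step 2. Integrality on clusters.** Let $V$ be a connected component of the union of the open balls of radius $rh$ centered at the points $x_j$ and $x_j-v$. It contains at most $2M$ centers. Otherwise $2M+1$ of them would lie within distance $4Mrh<h$ of one center, contrary to the choice of $M$. Hence $V\subset B(y,h)$ for any center $y\in V$.

The restriction of $\zeta_n*\phi_h$ to $V$ has compact support in $V$, and $G_n=h\,\partial_1(\zeta_n*\phi_h)$. Integration by parts gives
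$$|\zeta_n(V)|=\Big|\int_V\frac{\langle x-y,\mathbf e_1\rangle}h\,G_n(x)\,dx\Big|\le\frac{h^d}2+\int_V(|G_n|-\varepsilon)_+.$$
But $\zeta_n(V)\in h^d\mathbb Z$. It follows that
$$|\zeta_n(V)|\le2\int_V(|G_n|-\varepsilon)_+.$$

**Step 3. Conclusion.** Let $\chi\in C_c^\infty$. On each component, replace $\chi$ by its value at a center. This gives
$$\Big|\int\chi\,d\zeta_n\Big|\le2h\operatorname{Lip}(\chi)+\|\chi\|_\infty\sum_{V\cap\operatorname{supp}\chi\ne\emptyset}|\zeta_n(V)|,$$
which tends to zero by Step 2 and (A.4). Since $\nu_n\to\mu$ weakly, $\mu$ is invariant under translation by $v\ne0$. This is impossible for a probability measure. ∎

### A.14 Proof of Theorem 2

Proposition 4 gives $\mathcal E_n\ge cn^{-\beta}$. The upper bounds are Proposition 5 for $p\ge2$ and Theorem 13(a),(b) for $p<2$. Theorems 16 and 15 give the divergence in cases (E1) and (E2), respectively. ∎

### A.15 Proof of Corollary 3

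**Step 1. Upper bound.** Let $b=\beta$ if $\beta<1$, and otherwise let $b\in(0,1)$ be arbitrary. Note that $\beta\ge1$ in both exceptional cases.

Divide each cube $z+[0,1)^d$, $z\in\mathbb Z^d$, into cubes $Q$ of side $1/\lceil1+|z|\rceil$. Let $\mu_Q$ be the conditional law on $Q$. After rescaling to the unit cube, these laws have densities that are uniformly bounded below and uniformly bounded in each $C^r$. Proposition 5, Theorem 13 and dilation therefore give $\mathcal E_m(\mu_Q)\le Cm^{-b}$, uniformly in $Q$.

Put $n_Q=\lfloor n\mu(Q)\rfloor$, and write $\mu=\sum_Q(n_Q/n)\mu_Q+\mu'$. Then $\mu'\ge0$ and $\mu'(Q)\le\min\{\mu(Q),1/n\}$, so $\int|x|^\sigma d\mu'\le C(\log n)^C/n$. Use $n_Q$ points for $\mu_Q$, and place the remaining points at the origin. By (1),
$$\mathcal E_n(\mu)\le Cn^{-b}\sum_Q\mu(Q)^{1-b}+\frac{C(\log n)^C}n\le Cn^{-b}.$$

**Step 2. Lower bound.** By Proposition 4, it suffices to show $\mathcal E_n(\mu)\ge n^{-1-o(1)}$. Choose $L$ with $\mu(|x|>L)=1/(2n)$, so that $L\sim\sqrt{2\log n}$. Fix a smooth $\phi$ supported in the unit ball, with $0\le\phi\le\phi(0)=1$.

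Let $\nu$ consist of $n$ equally weighted points. If one of them is a point $y$ with $|y|>L+1$, then $\int\phi(\cdot-y)\,d(\nu-\mu)\ge1/(2n)$. Otherwise take $y=(L+3)\mathbf e_1$. The same integral then equals $-\int\phi(\cdot-y)\,d\mu=-n^{-1-o(1)}$. In both cases the second inequality in (1) gives the claim. ∎
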